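# Hop-Count Localization under Fast-Decaying Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karbasi and Oh analysed the localization algorithms MDS-MAP and HOP-TERRAIN for $n$ random nodes in $[0,1]^d$, where two nodes at distance $z\le R$ detect each other with probability $\min\{1,\alpha(z/R)^{-\beta}\}$. They assumed $\beta<d$ and observed that $\beta$ has no effect on the error. We ask what happens when $\beta>d$. Long links are then rare, yet shortest paths are built from them. We show that, down to logarithmic average degree, hop counts remain proportional to distances, with an explicit error bound that carries over to both algorithms once the hop length is calibrated. For $2d<\beta\le3d$ and a non-binding range $R$, the bound is sharp: up to logarithmic factors, the maximal error equals the length of the longest link in the network. We also determine the hop length up to a constant factor for every $\beta>d$ other than $2d$. As a consequence, the time constant of long-range percolation with exponent $\beta>2d$ and large intensity $\lambda$ has order $\lambda^{-1/(\beta-2d)}(\log\lambda)^{1/\log_2(\beta/2d)}$.

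## I. Introduction

A sensor with no ranging hardware can still count hops. MDS-MAP [2] and HOP-TERRAIN [3] multiply hop counts by a nominal hop length and treat the products as distances. The first then applies multidimensional scaling, and the second laterates from a few anchors.

Karbasi and Oh [1] proved error bounds for both algorithms in a model with detection failures. The detection probability decays like $z^{-\beta}$ until it reaches the value $\alpha$ at the radio range $R$. Their analysis assumes $\beta<d$ and $\alpha^2nR^d\gtrsim\log n$. Two nodes within range then have a common neighbour, and a shortest path advances by nearly $R$ at each hop.

In the plane, $\beta<d$ means decay slower than the inverse square. Suppose instead that $\beta>d$ and $\alpha$ is small. Almost all links are now much shorter than $R$, and a typical node has no long link at all. A shortest path spends most of its hops travelling from one long link to the next. Are hop counts still proportional to distances? If so, how far does a hop carry, and what limits the accuracy?

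We answer these questions for average degree at least of order $\log n$. Let $\tau$ be the scale of the longest link in the network. We show that there is a deterministic hop length $a$ such that, with high probability,
$$\max_{i,j}|a\,h_{ij}-d_{ij}|\le n^{o(1)}\varepsilon,\qquad \tau\le\varepsilon\le\sqrt\tau,$$
where $h_{ij}$ is the hop count, $d_{ij}$ is the distance, and $\varepsilon$ is explicit. The factor $n^{o(1)}$ is polylogarithmic unless $\beta=2d$. The calibrated versions of both algorithms satisfy the same bound.

No function of the hop count can be much more accurate than $\tau$, because the longest link and the shortest link both have hop count one. When $2d<\beta\le3d$ and $R$ is not binding, we have $\varepsilon=\tau$. Thus the combined effect of all the shortcuts in the network is, up to logarithms, that of the single longest one. For example, take $d=2$, $\beta=5$, $R=1$ and polylogarithmic degree. The maximal error of both algorithms is then $n^{-1/6}$ up to logarithmic factors.

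The hop length itself can be far smaller than $R$ and far larger than a typical link. We compute it up to constants, by one formula that is valid on both sides of $\beta=2d$.

## II. Related work

For the disc model, hop counts and distances are compared in [5]. Arias-Castro et al. [6] treat compactly supported detection functions, with constants that depend on a lower bound for the function. Dani et al. [7] obtain sharper estimates by also counting common neighbours. Their hop-count bound under independent link failures again requires $\alpha^2nR^2\gtrsim\log n$ in the plane. All of these bounds take the hop length to be $R$. The graph metric of sparse disc graphs on manifolds is studied in [8], and the shape of shortest paths in soft geometric graphs is examined numerically in [9].

After rescaling, the model of [1] is long-range percolation with a cutoff. Without a cutoff, the following is known on $\mathbb Z^d$.

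- For $d<\beta<2d$, the graph distance grows like $(\log|x|)^\Delta$, where $\Delta=1/\log_2(2d/\beta)$ [10], [11]. Biskup and Krieger [12] found its dependence on a large intensity.
- For $\beta=2d$, it grows like a power of $|x|$. Bäumler [13] found the order of the exponent at large intensity.
- For $\beta>2d$, it grows at least linearly [14] and obeys a shape theorem [15]. That theorem gives neither a rate of convergence nor the size of the time constant.

Our formula for the hop length with $\beta<2d$ is the truncated counterpart of [11], [12]. For $\beta>2d$ we know of no earlier result that gives the order of the time constant, or a sharp rate of convergence.

We use several known ideas. The dyadic construction of short paths is Biskup's [10]. Inductive bounds on the growth of balls appear in [16], [11], and the recursion behind our function $f$ appears in [12] for $\beta<2d$. Those inductions lose powers of the hop count. This is harmless for $\beta<2d$, but it would destroy the logarithmic factor for $\beta>2d$, so we cut paths in a different way. Our count of long links on a path is a greedy lattice animal argument [20]. Concentration follows Kesten [17] and Talagrand [18], and the use of isotropy to control the mean follows Howard and Newman [19]. For the disc model, these last methods are the standard route to an error of order $\sqrt R$. The new work lies in handling links of all lengths at once.

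Section III defines the model and Section IV the algorithms. Section V states the results, Section VI proves them, and Section VII concludes.

## III. Model definition

Fix $d\ge2$ and $\beta>d$, and put $b=\beta/d$. The nodes $x_1,\dots,x_n$ are independent and uniform in $[0,1]^d$. Given the positions, pairs are linked independently, a pair at distance $z$ with probability
$$p(z)=\min\{1,\alpha(z/R)^{-\beta}\}\,\mathbf 1\{z\le R\}.$$
The parameters $\alpha,R\in(0,1]$ may depend on $n$. For HOP-TERRAIN we add anchors at $0,e_1,\dots,e_d$, linked by the same rule. We write $d_{\max}$ for the length of the longest link.

Detection is certain up to distance $r_0=\alpha^{1/\beta}R$. Since $\beta>d$, the average degree has order $k=nr_0^d$. For $r_0\le t\le R$, a box of side $t$ contains about
$$M(t)=n^2t^{2d}(r_0/t)^\beta$$
links of length comparable to $t$. Our results are stated in terms of the following quantities.

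| Symbol | Definition | Meaning |
|---|---|---|
| $\ell$ | largest $t\le R$ with $M(t)\ge1$ | longest links found in every region of their own size |
| $\tau$ | largest $t\le R$ with $t^{-d}M(t)\ge1$ | longest links in the network |
| $\varepsilon$ | $\sqrt\ell\,(\tau/\ell)^{(3-b)_+/2}$ | error scale |
| $\Delta$ | $1/\log_2(2/b)$, for $b\ne2$ | negative when $b>2$ |
| $H$ | $\big((1+\log M(\ell))/\log k\big)^\Delta$, and $1$ if $b=2$ | hops per distance $\ell$, for $b\neq 2$ |
| $\omega$ | $\log n$ if $b\ne2$, and $n^{1/\log\log n}$ if $b=2$ | slowly growing factor |

We assume throughout that $k$ is large. Since $M(r_0)=k^2$, we have $r_0\le\ell\le\tau$, and $H$ is bounded below. Moreover,
$$\tau\le\varepsilon\le\sqrt\tau. \tag{1}$$
This is clear if $\tau=\ell$. Otherwise $b>2$ and $M(\ell)=1$, so $\tau^{b-1}\le\ell^{b-2}$, and (1) follows from the definition of $\varepsilon$.

Constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $\beta$. The number $n$ is taken sufficiently large.

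## IV. Algorithms

We replace the multiplier $R$ used in [1] by an empirical hop length, as in DV-hop [4]. Neither algorithm needs to know $\alpha$, $\beta$ or $R$.

### A. Centralized algorithm: MDS-MAP

1. Compute all hop counts. Set $\hat a=\sqrt d/\max_{i,j}h_{ij}$ and $\hat D_{ij}=(\hat ah_{ij})^2$.
2. Let $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T$ and $B=-\frac12\Pi\hat D\Pi$. Return $\hat X=U\Sigma^{1/2}$, where $U\Sigma U^T$ is the best rank-$d$ approximation of $B$.

With $X$ the matrix of true positions, we measure the error by
$$d_\infty(X,\hat X)=\max_{i,j}\big|(\Pi XX^T\Pi-\Pi\hat X\hat X^T\Pi)_{ij}\big|.$$
This dominates the root mean square error $d_{\rm inv}$ of [1].

### B. Distributed algorithm: HOP-TERRAIN

1. Each node $i$ finds its hop counts $h_{i,0},\dots,h_{i,d}$ to the anchors. The anchor at $0$ broadcasts $\hat a$, the reciprocal of its hop count to $e_1$.
2. Each node laterates. For these anchors, the $l$th coordinate of the solution $\hat x_i$ is $\frac12(1+\hat a^2h_{i,0}^2-\hat a^2h_{i,l}^2)$.

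### C. The length of a hop

The following heuristic explains $H$. To join two nodes at distance $t$, look for a link between the balls of radius $t'$ around them. One is expected when $t'=tM(t)^{-1/(2d)}$, and then $M(t')=M(t)^{b/2}$. Each such step doubles the number of gaps to be closed and multiplies $\log M$ by $b/2$. The recursion ends at $r_0$, where $M=k^2$. Starting from $\ell$, it uses about $H$ links. For $b<2$ the logarithm shrinks along the way and for $b>2$ it grows, which accounts for the change of sign in $\Delta$.

## V. Main results

Theorems V.1–V.4 assume that, for a sufficiently large constant $C_0$,
$$k\ge C_0\log n,\qquad \varepsilon\le\omega^{-C_0}. \tag{2}$$
The first condition is the usual one for connectivity. By (1), the second holds whenever $\tau\le\omega^{-2C_0}$. The constant $C_1$ below does not depend on $C_0$.

### A. Hop counts

**Theorem V.1.** *There is a deterministic $a=a(n,\alpha,R)$ such that, with or without the anchors, with probability at least $1-C/\log n$,*
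$$\max_{i,j}|a\,h_{ij}-d_{ij}|\le\omega^{C_1}\varepsilon.$$

**Theorem V.2.** *If $\beta\ne2d$, then $a\asymp\ell/H$. If $\beta=2d$, then $R\,\omega^{-C_1}\le a\le CR$.*

Explicitly,
$$a\asymp\begin{cases}R\left(\dfrac{\log k}{1+\log(\alpha n^2R^{2d})}\right)^{\Delta}&\text{if }\alpha n^2R^{2d}\ge1,\\[3mm] r_0\,k^{2/(\beta-2d)}(\log k)^{-|\Delta|}&\text{otherwise.}\end{cases}$$
The second case occurs only for $\beta>2d$. The multiplier $R$ therefore inflates distances by a factor of order $HR/\ell$, which can be polynomial in $n$.

### B. MDS-MAP and HOP-TERRAIN

**Theorem V.3.** *With probability at least $1-C/\log n$, the outputs of MDS-MAP and HOP-TERRAIN satisfy, respectively,*
$$d_\infty(X,\hat X)\le C\omega^{C_1}\varepsilon,\qquad\max_i|x_i-\hat x_i|\le C\omega^{C_1}\varepsilon.$$

**Theorem V.4.** *Let $2d<\beta\le3d$, and suppose that $R\ge(k^bn^{2-b})^{1/(\beta-d)}$. Then*
$$\varepsilon=\tau=(k^bn^{2-b})^{1/(\beta-d)}.$$
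*With probability at least $1-C/\log n$, we have $d_{\max}\ge\tau/\log n$, and each of*
$$\inf_\phi\max_{i\ne j}|\phi(h_{ij})-d_{ij}|,\qquad d_\infty(X,\hat X),\qquad\max_i|x_i-\hat x_i|$$
*lies between $c\,d_{\max}$ and $C(\log n)^{C_1}\tau$. The infimum is over all functions $\phi$.*

**Remark V.5.** We do not claim that $\varepsilon$ is sharp outside the range of Theorem V.4. For $\beta>3d$ it equals $\sqrt\ell$, the usual square-root bound of first-passage percolation. The lower bounds concern hop counts and these two algorithms. An estimator that uses more of the graph may do better.

### C. Long-range percolation

**Corollary V.6.** *Let $\beta>2d$. Join nearest neighbours of $\mathbb Z^d$, and join every other pair $u,v$ independently with probability $1-e^{-\lambda\varphi(u-v)}$, where $\varphi$ is symmetric and $\varphi(x)\asymp|x|^{-\beta}$. For all large $\lambda$ and all $|x|\ge x_0(\lambda)$, the graph distance satisfies*
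$$\mathbb E\,h(0,x)\asymp|x|\,\lambda^{-1/(\beta-2d)}(\log\lambda)^{1/\log_2(\beta/2d)}.$$
*The constants depend only on $d$, $\beta$ and $\varphi$.*

## VI. Proof of the main theorems

### A. Rescaling and two lemmas

Except in Sections VI-C and VI-D, we multiply all lengths by $L=n^{1/d}$. We keep the names $R,\ell,\tau,a$ for the rescaled lengths, and we put
$$Q=[0,L]^d,\qquad \rho=Lr_0=k^{1/d},\qquad\lambda=\rho^\beta,\qquad E=L\varepsilon.$$
Then $p(z)=\min\{1,\lambda z^{-\beta}\}\mathbf 1\{z\le R\}$ and $M(t)=\lambda t^{2d-\beta}$. The letter $W$ denotes a power $\omega^C$. Its exponent may increase from one occurrence to the next, but it never depends on $C_0$.

Let $\Omega$ be a cube or $\mathbb R^d$. Call $\mathcal X\subset\Omega$ *regular* if every ball of radius $t\ge\rho/10$ centred in $\Omega$ contains at most $Ct^d$ points, and contains at least $ct^d$ points when $t\le\operatorname{diam}\Omega$. The lattice $\mathbb Z^d$ is regular for large $\lambda$. When $k\ge C_0\log n$, a unit Poisson process in a cube of volume between $n$ and $Cn^2$ is regular with probability at least $1-n^{-10}$. This follows from Chernoff's bound on a grid of mesh $c\rho$.

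Put $\nu(t)=\lambda t^{d-\beta}$. For a regular set, summation over dyadic shells gives, for $u\in\mathcal X$, $t>0$ and $r\ge\rho$,
$$\sum_{v:|v-u|\ge t}p(|u-v|)\le C\nu(t),\qquad\sum_v\Big(\min\{1,(r/|u-v|)^\beta\}+e^{-|u-v|/r}\Big)\le Cr^d. \tag{3}$$

In the next two lemmas, $\mathcal X$ is a fixed regular set, $\lambda$ is large, and only the links are random. For a path $\gamma$, let $|\gamma|$ be the sum of the lengths $|e|$ of its links.

**Lemma VI.1 (short paths exist).**

*(i) If $b\ne2$, then $\mathbb E\,h(x,y)\le CH(1+|x-y|/\ell)$ for all $x,y\in\mathcal X$. Here $R=\infty$ is allowed when $b>2$.*

*(ii) Suppose $C_0\log n\le k\le n$, $\ell\le n$ and $|\mathcal X|\le n^3$. With probability at least $1-n^{-10}$, we have $h(x,y)\le W(1+|x-y|/\ell)$ for all $x,y\in\mathcal X$.*

**Lemma VI.2 (no path is fast).** *Let $R<\infty$, $x\in\mathcal X$ and $u\ge1$, and put $U=u+\log(2R/\ell)$. With probability at least $1-Ce^{-u}$, every self-avoiding path $\gamma$ from $x$, with $w$ nodes, satisfies*
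$$|\gamma|\le C\ell w/H+CRU, \tag{4}$$
$$\sum_{e\in\gamma}|e|^2\le CU\big(\ell|\gamma|(R/\ell)^{(3-b)_+}+R^2\big). \tag{5}$$

The lemmas are proved in Sections VI-F to VI-H.

### B. Proof of Theorems V.1 and V.2

**Step 1: reductions.** Put $R'=\tau(\log n)^{1/(\beta-d)}$. If $R'<R$, then $n\nu(\tau)=1$, so the expected number of links longer than $R'$ is at most $Cn\nu(R')=C/\log n$. In that case we replace $R$ by $R'$ and keep $\lambda$. This changes none of $\ell,\tau,H,E$. We may therefore assume that
$$\ell\le R\le WE,\qquad L\ell(R/\ell)^{(3-b)_+}\le WE^2,\qquad WE\le cL. \tag{6}$$
The last inequality is (2).

Build the graph on a unit Poisson process in $\mathbb R^d$. For $x,y\in\mathbb R^d$, let $h_\infty(x,y)$ be the hop count between the nodes nearest to $x$ and $y$. Its law depends only on $|x-y|$. Let $g(|x-y|)$ be its median.

Let $Q^+$ be the cube of side $10\sqrt d\,L$ concentric with $Q$. Let $\Omega$ be a concentric cube with side in $[L^2,2L^2]$, tiled by cells of side $\ell$. Let $\mathcal G$ be the event that:

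- the nodes in $\Omega$ and the nodes in $Q$ are regular in their respective cubes;
- Lemma VI.1(ii) holds for the graphs induced on $\Omega$ and on $Q$;
- Lemma VI.2 holds in $\Omega$ for every starting node, with $u=20\log n$.

Then $\mathbb P(\mathcal G)\ge1-n^{-8}$. On $\mathcal G$,
$$h_\infty(x,y)\le W(1+|x-y|/\ell)\qquad(x,y\in Q^+). \tag{7}$$
Consider a shortest path $\gamma$ for such a pair. By (4) and (7), its maximal initial segment in $\Omega$ has length at most $WL$. That segment ends farther than $R$ from $\partial\Omega$, so it is all of $\gamma$. By (5) and (6),
$$|\gamma|\le WL,\qquad\sum_{e\in\gamma}|e|^2\le WE^2. \tag{8}$$
In particular, on $\mathcal G$ the value $h_\infty(x,y)$ is determined by the graph in $\Omega$.

**Step 2: concentration.** Order the cells. Let $\xi_S$ consist of the list of nodes in the cell $S$, together with an array of uniform variables that decide their links to nodes in $S$ and in later cells. The $\xi_S$ are independent.

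Fix $x,y\in Q^+$, a configuration $\xi\in\mathcal G$, and a shortest path $\gamma$. For a cell $S$ containing a node of $\gamma$, let $z_S$ be the greatest length of a link of $\gamma$ with an endpoint in $S$, and put $c_S=W(1+z_S/\ell)$. Put $c_S=0$ for the other cells. The path has nodes in at most $C(1+|\gamma|/\ell)$ cells, and $L\ell\le E^2$. Hence (8) gives
$$\sum_Sc_S^2\le\sigma^2,\qquad\sigma=WE/\ell.$$

We claim that every $\xi'\in\mathcal G$ satisfies
$$h_\infty(x,y;\xi')\le h_\infty(x,y;\xi)+W+\sum_{S:\xi_S\ne\xi'_S}c_S. \tag{9}$$
Follow $\gamma$. On reaching a node in a changed cell, skip to the node after the last visit of $\gamma$ to that cell. The nodes that are kept form subpaths that are present in $\xi'$, and each changed cell triggers at most one skip.

A run of consecutive skips leaves a gap of Euclidean width at most $\sum(2z_S+\sqrt d\,\ell)$, summed over the cells that triggered it. At the two ends we must also reach the nodes of $\xi'$ nearest to $x$ and $y$, which adds at most $2\ell$. Bridging every gap by Lemma VI.1(ii) in $\xi'$ proves (9).

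Talagrand's inequality (see the Appendix) now gives, for all $v$ and all $t>0$,
$$\mathbb P(\mathcal G,\ h_\infty\le v)\;\mathbb P(\mathcal G,\ h_\infty\ge v+W+t\sigma)\le e^{-t^2/4}.$$
Apply this on both sides of the median with $t=C\sqrt{\log n}$. For each fixed pair in $Q^+$, we obtain
$$|h_\infty(x,y)-g(|x-y|)|\le WE/\ell \tag{10}$$
on $\mathcal G$, except for an event of probability $n^{-20}$.

Applying (7) and (10) to three collinear points gives
$$|g(t)-g(t')|\le W(E+|t-t'|)/\ell,\qquad g(0)=0. \tag{11}$$
Take a union bound over pairs in $\mathbb Z^d\cap Q^+$, and pass to other pairs by (7) and (11). This gives an event $\mathcal G'\subset\mathcal G$, of probability at least $1-2n^{-8}$, on which (10) holds for all $x,y\in Q^+$.

**Step 3: the median is nearly linear.** Put $L_0=2\sqrt d\,L$. We show that
$$|g(t+t')-g(t)-g(t')|\le F:=WE/\ell\qquad(t+t'\le L_0). \tag{12}$$
If $\min(t,t')\le2R$, this follows from (11) and (6). Otherwise, fix a configuration in $\mathcal G'$, a point $x\in Q$, and $y=x+(t+t')e_1$. The triangle inequality and (10) give the upper bound on $g(t+t')$.

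For the lower bound, a shortest path from $x$ to $y$ has a maximal initial segment in the open ball $B(x,t)$ and a maximal final segment in $B(y,t')$. These segments are disjoint. Their inner endpoints lie in $Q^+$, at distance in $[t-R,t]$ from $x$ and in $[t'-R,t']$ from $y$. Now (10) and (11) give (12).

Define $a=L_0/g(L_0)$ and $\psi(t)=g(t)-t/a$, and let $\psi^*=\sup_{[0,L_0]}|\psi|$. For $t\le L_0/2$, (12) gives $|\psi(t)|\le(\psi^*+F)/2$. For $t>L_0/2$, it gives $|\psi(t)|\le|\psi(L_0-t)|+F$, because $\psi(L_0)=0$. Hence $\psi^*\le3F$.

For a pair in $Q^+$ at distance $L_0$, (4) gives, on $\mathcal G$,
$$L_0-\rho\le C\ell(h_\infty+1)/H+WE.$$
By (6), it follows that $g(L_0)\ge cHL_0/\ell$. For $b\ne2$, Lemma VI.1(i) and Markov's inequality give $g(L_0)\le CHL_0/\ell$. For $b=2$, (7) gives $g(L_0)\le WL_0/\ell$. This proves Theorem V.2.

In particular $a\le C\ell$. So on $\mathcal G'$, for some $E_1=WE\ge R$,
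$$\big|a\,h_\infty(x,y)-|x-y|\big|\le E_1\qquad(x,y\in Q^+,\ |x-y|\le L_0). \tag{13}$$

**Step 4: the boundary.** Work on $\mathcal G'$, and let $h_Q\ge h_\infty$ be the hop count in the graph induced on $Q$. We need an upper bound on $h_Q$.

First, for $x,y\in Q$, every node $v$ of a shortest path for $h_\infty(x,y)$ satisfies
$$|x-v|+|v-y|\le|x-y|+3E_1.$$
Indeed, the first node to violate this would do so by at most $2R$. Then (13) would apply to $(x,v)$, $(v,y)$ and $(x,y)$, contradicting $h_\infty(x,y)=h_\infty(x,v)+h_\infty(v,y)$. The path therefore stays within $C\sqrt{E_1(|x-y|+E_1)}$ of the segment $[x,y]$.

Now let $x,y$ be nodes in $Q$, and put $z=|x-y|$. Let $A$ be a large constant and $t_0=A^2E_1$. If $z\le4t_0$, then $ah_Q(x,y)\le WE_1$ by Lemma VI.1(ii).

Otherwise, let $o$ be the centre of $Q$ and $e=(y-x)/z$. For $0\le t\le z$, define
$$\tilde t=\min(t,z-t),\qquad\zeta(t)=\frac{A\sqrt{E_1\tilde t}}{L}\,(o-x-te),\qquad y(t)=x+te+\zeta(t).$$
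The coefficient in $\zeta$ is at most one by (6). By convexity, $y(t)$ is at distance at least $\frac A2\sqrt{E_1\tilde t}$ from the complement of $Q$. Take as waypoints the $y(t)$ with $t=2^{-i}z$ or $t=z-2^{-i}z$, for all $i\ge1$ such that $2^{-i}z\ge t_0$.

Suppose the parameters of two consecutive waypoints differ by $t$. Their values of $\tilde t$ are then $t$ and $2t$, and the increment $\zeta'$ of $\zeta$ between them satisfies
$$|\zeta'|\le CA\sqrt{E_1t}\le Ct,$$
with $C$ independent of $A$. A shortest path between them stays within $C\sqrt{E_1t}$ of the segment that joins them. For large $A$, it therefore lies in $Q$. The distance between the two waypoints is
$$|te+\zeta'|\le t+\langle e,\zeta'\rangle+\frac{|\zeta'|^2}{2t}\le t+\langle e,\zeta'\rangle+CA^2E_1.$$

There are $O(\log n)$ waypoints, and the inner products telescope to $O(t_0)$. The first and last waypoints are within $Ct_0$ of $x$ and $y$, and we close these two gaps by Lemma VI.1(ii) in $Q$. Summing (13) over consecutive waypoints gives $ah_Q(x,y)\le z+WE$. Thus
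$$\big|a\,h_Q(x,y)-|x-y|\big|\le WE\qquad\text{for all nodes }x,y\in Q. \tag{14}$$

**Step 5: the original model.** Statement (14), regularity in $Q$, and Lemma VI.1(ii) in $Q$ depend only on the graph in $Q$. That cube contains exactly $n$ nodes with probability at least $c/\sqrt n$. Conditioning on this event, all three statements hold for $n$ uniform nodes with probability at least $1-n^{-7}$.

Finally, each anchor is linked to a node within distance $\rho/10$, which we call its proxy. A shortest path has at most $2(d+1)$ links incident to anchors. Replace the anchors by their proxies, and bridge each of these links in at most $WR/\ell$ hops. Conversely, a path between proxies extends to the anchors in at most two hops. So the anchors change $ah$ by at most $WR\le WE$. Dividing lengths by $L$ proves Theorem V.1. ∎

### C. Proof of Theorem V.3

We return to the unit cube. Put $\delta=\omega^{C_1}\varepsilon$, which is small by (2). By regularity, the diameter of the sample is $\sqrt d-O(r_0)$. Theorem V.1 therefore gives $|a/\hat a-1|\le C\delta$ for both algorithms, and hence
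$$|(\hat ah_{ij})^2-d_{ij}^2|\le C\delta. \tag{15}$$
The $l$th coordinate of $x_i$ is $\frac12(1+|x_i|^2-|x_i-e_l|^2)$, so (15) proves the bound for HOP-TERRAIN.

For MDS-MAP, let $B_0=\Pi XX^T\Pi$ and $B_d=\hat X\hat X^T$. The entries of $B_0$ are bounded, and by (15) those of $B-B_0$ are at most $C\delta$ in modulus. By Hoeffding's inequality, the $d$ nonzero eigenvalues of $B_0$ exceed $n/13$ with probability at least $1-Ce^{-cn}$. By Weyl's inequality, $B$ has $d$ eigenvalues above $n/14$, and its other eigenvalues are at most $C\delta n$ in modulus.

It follows that $\Pi\hat X=\hat X$ and $\|B_d-B_0\|_2\le C\delta n$. Wedin's bound for pseudoinverses (see the Appendix) gives
$$\|B_d^+\|_2\le C/n,\qquad\|B_d^+-B_0^+\|_2\le C\delta/n.$$
Now use the identities
$$B_d=BB_d^+B,\qquad B_0=B_0B_0^+B_0. \tag{16}$$
The rows of $B$ and $B_0$ have norm at most $C\sqrt n$, and corresponding rows differ by at most $C\delta\sqrt n$. So every entry of $B_d-B_0$ is at most $C\delta$ in modulus. ∎

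### D. Proof of Theorem V.4

Here $\tau^{\beta-d}=M(1)=k^bn^{2-b}\le1$, and $\ell^{b-2}=\tau^{b-1}$. Hence $\varepsilon=\tau$, and the upper bounds follow from Theorems V.1 and V.3. By (2), we also have $\ell=\tau\cdot\tau^{1/(b-2)}\le\tau/\log^2n$.

Put $t=\tau/\log n$, so that $r_0\le t\le R/3$. Given regular positions, there are at least $cn^2t^d$ pairs at distance in $[t,3t]$. Each is linked with probability at least $(r_0/3t)^\beta$. The probability that none is linked is at most $\exp(-c(\log n)^{\beta-d})\le1/n$. So with the required probability $d_{\max}\ge t$, and $a\le C\ell=o(d_{\max})$.

Let $ij$ be a longest link. Some other link has length at most $r_0$, and both have hop count one. This gives the lower bound for every $\phi$.

Since $|h_{il}-h_{jl}|\le1$ for every $l$, we have $|(\hat ah_{il})^2-(\hat ah_{jl})^2|\le Ca$. For HOP-TERRAIN this gives $|\hat x_i-\hat x_j|\le Ca$. One of the two estimates must then be wrong by at least $(d_{\max}-Ca)/2$.

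For MDS-MAP, rows $i$ and $j$ of $B$ differ by at most $Ca\sqrt n$ in norm. By (16), $|(B_d)_{il}-(B_d)_{jl}|\le Ca$ for all $l$. On the other hand, with $\bar x$ the sample mean,
$$(B_0)_{il}-(B_0)_{jl}=\langle x_i-x_j,\,x_l-\bar x\rangle.$$
By the eigenvalue bound in Section VI-C, this has modulus at least $d_{\max}/\sqrt{13}$ for some $l$. ∎

### E. Proof of Corollary V.6

The link probabilities lie between $c\min\{1,\lambda z^{-\beta}\}$ and $\min\{1,C\lambda z^{-\beta}\}$. Changing $\lambda$ by a constant factor changes $\ell=\lambda^{1/(\beta-2d)}$ and $H\asymp(\log\lambda)^{|\Delta|}$ only by constant factors.

For the lower bound, add links so that the upper probabilities are attained. Put $z=|x|$ and $R=z^\theta$, where $1/(b-1)<\theta<1$. With probability $1-o(1)$, no link with an endpoint in $B(0,z)$ is longer than $R$. Apply (4), with $u=\log z$, to a shortest path stopped when it first reaches distance $z$ from the origin. This gives $h(0,x)\ge cHz/\ell$ with probability $1-o(1)$.

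For the upper bound, the proof of Lemma VI.1(i) below applies with two changes. The constant in the failure probability $e^{-cZ_j}$ is smaller, and the base case becomes $T_0\le C$. To see the latter, take two sites within distance $\rho$. Except with probability $e^{-c\rho^d}$, they have a common neighbour within $\rho/10$ of their midpoint. In any case they are joined by at most $d\rho$ lattice edges. ∎

### F. Proof of Lemma VI.1

Let $M_0$ be a large constant, and let $\ell_1$ be the largest $t\le R$ with $M(t)\ge M_0$. For large $\lambda$,
$$\rho\le\ell_1\asymp\ell,\qquad\log M(\ell_1)\asymp1+\log M(\ell).$$

For $r\ge\rho$, two points of $\mathcal X$ at distance $z$ are joined by a *chain* of at most $\lceil z/(0.8r)\rceil$ steps of length at most $r$. To build it, choose points of $\mathcal X$ within $\rho/10$ of equally spaced points on the segment. It therefore suffices to treat pairs at distance up to a suitable scale.

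Take scales $\rho=\rho_0<\rho_1<\dots<\rho_J$, with $1.2\rho_j\le R$ for $j\ge1$. Let $w_j(x,y)$ be the least number of nodes on a path from $x$ to $y$ whose links have length at most $1.2\rho_j$. Put
$$T_j=\sup_{|x-y|\le\rho_j}\mathbb E\,w_j(x,y),\qquad Z_j=\lambda\rho_{j-1}^{2d}\rho_j^{-\beta}.$$
Then $T_0\le2$.

Let $|x-y|\le\rho_j$. If $|x-y|\le1.5\rho_{j-1}$, use a chain of two steps at scale $\rho_{j-1}$. Otherwise, look for a link between $B(x,\rho_{j-1}/10)$ and $B(y,\rho_{j-1}/10)$. The candidate pairs have lengths in $[1.3\rho_{j-1},1.2\rho_j]$, so their states are independent of $w_{j-1}$. By regularity, all are absent with probability at most $e^{-cZ_j}$.

If a link exists, take the first in a fixed order and close the two remaining gaps at level $j-1$. If none exists, use a chain. This gives
$$T_j\le\big(2+3(\rho_j/\rho_{j-1})e^{-cZ_j}\big)T_{j-1}. \tag{17}$$
With $\mu_j=\log M(\rho_j)$, the definition of $Z_j$ is equivalent to either of
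$$\beta\log(\rho_j/\rho_{j-1})=\mu_{j-1}-\log Z_j,\qquad\mu_j-\log Z_j=\tfrac2b(\mu_{j-1}-\log Z_j). \tag{18}$$
Note that $\mu_0=2\log k$.

*(i)* If $\rho\ge\ell_1/2$, take $J=0$. Otherwise choose $Z_j=\mu_{j-1}^2$, and stop at the first $J$ with $\rho_J\ge\ell_1/2$. For $j\le J$ we have $\mu_{j-1}\ge\log M_0$, so the scales at least double at each step, and
$$\frac{\mu_j}{\mu_{j-1}}=\frac2b\Big(1+O\Big(\frac{\log\mu_{j-1}}{\mu_{j-1}}\Big)\Big).$$
For large $M_0$ these ratios are bounded away from one, all on the same side. The error terms therefore have bounded sum, and $\mu_j\asymp(2/b)^j\log k$.

Since $\log M(\ell_1/2)$ lies between $\mu_{J-1}$ and $\mu_J$, we get $2^J\asymp H$. Now lower $\rho_J$ to $\ell_1/2$, which only improves (17). The factor in (17) is at most $2+e^{-\mu_{j-1}}$, so $T_J\le C2^J\le CH$. Chaining proves (i).

*(ii)* Choose $Z_j=Z=C\log n$. Then, with probability at least $1-n^{-10}$, the required link exists for every pair at each of the at most $n$ levels. On that event, $w_j(x,y)\le2^{j+1}$ whenever $|x-y|\le\rho_j$. By (18),
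$$\mu_j-\log Z=(2/b)^j(2\log k-\log Z),\qquad 2\log k-\log Z\ge\log\log n.$$
Stop as soon as the scale reaches $\ell/2$, lowering it to $\ell/2$ as before.

- For $b<2$, this happens with $(2/b)^J\le C\log n$.
- For $b=2$, it happens with $J\le C\log n/\log\log n$.
- For $b>2$, also stop if $\mu_J\le1+\log Z$. One of the two rules applies with $(b/2)^J\le C\log n$, and under the second, $\rho_J\ge\ell(eZ)^{-1/(\beta-2d)}$.

In every case $2^J\le W$ and $\rho_J\ge\ell/W$. Chaining proves (ii). ∎

### G. The growth of balls

Let $b\ne2$. Put $q=\log_2b$ and $\kappa=(1-q)/(2-b)>0$, so that $\Delta=1/(1-q)$. For a constant $K$ chosen below, let $s_1$ be the large root of $s-K\log s=\log\lambda$. For $w\ge1$, define
$$s(w)=s_1w^{1-q},\qquad f(w)=\kappa\int_1^w\big(s(v)-K\big)\frac{dv}v,\qquad\chi(w)=\frac{w^{q-1}-1}{b-2}.$$
Integration gives
$$\log\lambda+(2-b)f(w)=s(w)-K\log s(w), \tag{19}$$
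$$f(w)-f(w/y)=s(w)\chi(y)-K\kappa\log y\qquad(1\le y\le w). \tag{20}$$

Call $w$ *admissible* if $s(w)\ge s_0$, where $s_0$ is a large constant. For large $\lambda$, the admissible values form an interval starting at $1$. On this interval $f$ is increasing and concave, provided $s_0\ge K\max(1,1/q)$. We also note that
$$\log w\le C\log s(w)\qquad\text{if }q<1. \tag{21}$$

Let $V(w)=\sup_x\sum_y\mathbb P(h(x,y)+1\le w)$.

**Lemma VI.3.** *For suitable $K$ and $s_0$, we have $V(w)\le e^{f(w)}$ for every admissible $w$.*

*Proof.* For $w<2$ we have $V(w)=1$. By monotonicity, it suffices to treat an integer $w\ge2$, assuming the bound on $[1,w-1]$. Write $s=s(w)$, and define $r$ by $r^d=e^{f(w)}/s$. We show that $r\ge\rho$ and that
$$\mathbb P(h(x,y)+1\le w)\le(r/z)^\beta\qquad\text{whenever }z=|x-y|\ge r. \tag{22}$$
Then (3) gives $V(w)\le Cr^d\le e^{f(w)}$.

Take a self-avoiding path from $x$ to $y$ with at most $w$ nodes. Since $\sum_i1/(2i^2)<1$, its $i$th longest link has length at least $z/(2i^2)$ for some $i$. Hence, for some $m\in[2,w]$, it has $m-1$ links of length at least $t=z/(2m^2)$. Removing them leaves $m$ subpaths, with $w_1,\dots,w_m\in[1,w-1]$ nodes and $\sum w_i\le w$.

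Put $\delta=w/(sm^q)$. Round each $w_i$ up to the grid $1+\delta\mathbb Z$, capping the result at $w-1$, and call it $w_i'$. There are at most $(2+sm^q)^m$ rounded sequences. Since $f'(w/m)\le\kappa/\delta$, the tangent to $f$ at $w/m$ gives
$$\sum_if(w_i')\le mf(w/m)+\kappa m.$$

The links and subpaths occur disjointly, so the BK inequality applies. Bound the probability of the last removed link by $\lambda t^{-\beta}$. Then sum over all endpoints, working from $x$ and from $y$ towards that link, using (3) and the induction hypothesis. The contribution $P_m$ of this value of $m$ satisfies
$$P_m\le(2+sm^q)^m\,\lambda t^{-\beta}\,(C\nu(t))^{m-2}\,e^{mf(w/m)+\kappa m}.$$
Substituting $t=z/(2m^2)$, $z\ge r$ and $r^d=e^{f(w)}/s$, we obtain
$$P_m\le(r/z)^\beta(sm)^{C_2m}e^{\Phi_m},$$
where $C_2\ge b$ does not depend on $K$ or $s_0$, and
$$\Phi_m=(m-1)\log\lambda-\big(1+(m-1)(b-1)\big)f(w)+mf(w/m).$$
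By (19) and (20),
$$\Phi_m=-s\,\Gamma(m)-(m-1)K\log s+K\kappa m\log m,\qquad\Gamma(m)=\frac{m^q-1-(m-1)(b-1)}{b-2}.$$

We have $\Gamma(1)=\Gamma(2)=0$ and $\Gamma''(m)=q\kappa m^{q-2}>0$. So for $m\ge3$ we have $\Gamma(m)\ge cm$, and also $\Gamma(m)\ge cm\log m$ if $q>1$. Choose $K=2C_2+4$. Then
$$\log\big(P_m(z/r)^\beta\big)\le-2m\log s-s\,\Gamma(m)+(C_2+K\kappa)m\log m\le-m\log s,$$
provided $s_0$ is large. For $m=2$, the positive term is absorbed by $m\log s$. For $m\ge3$, it is absorbed by $s\Gamma(m)$, using (21) and $m\le w$ when $q<1$. Summing over $m\ge2$ proves (22).

Finally, since $K\ge2b$ and $s$ is large,
$$\log\lambda-bf(w)+2f(w/2)=\Phi_2\le-b\log s.$$
As $f(w/2)\ge0$, this gives $r^\beta\ge\lambda$, that is, $r\ge\rho$. ∎

### H. Proof of Lemma VI.2

For $b=2$ we have $\ell=R$ and $H=1$, and both claims are immediate. Let $b\ne2$, and define $\ell_1$ as in Section VI-F, with $M_0\ge e^{s_0}$.

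Let $s_*$ be the large root of $s-K\log s=\log M(\ell_1)$, and put $w_*=(s_*/s_1)^\Delta$. Then $w_*\ge1$ is admissible and $w_*\asymp H$. By (19),
$$e^{f(w_*)}=\ell_1^d,\qquad M(\ell_1)\le e^{s_*}. \tag{23}$$

Put $t_j=2^j\ell_1$ for $j\in\mathbb Z$, and let $N_j$ count the links of $\gamma$ of length at least $t_j$. If $N_j=m$, list these links in order as $u_1v_1,\dots,u_mv_m$, and put $v_0=x$. Call the subpath from $v_{i-1}$ to $u_i$ the $i$th *gap*. If $|\gamma|\le m\sigma$, then for every set $I$ of gaps,
$$1\le e^m\prod_{i\in I}e^{-|v_{i-1}-u_i|/\sigma}. \tag{24}$$

**Long links.** Suppose $\ell_1<R$, so that $b>2$ and $M(\ell_1)=M_0$. For $j\ge0$, take $\sigma=c\,\nu(t_j)^{-1/d}$, which is at least $\rho$ for large $\lambda$. Apply (24) to all gaps, and sum over endpoints by (3). The probability that some path has $N_j=m$ and $|\gamma|\le m\sigma$ is at most
$$(C\sigma^d\nu(t_j))^m\le e^{-m},$$
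if $c$ is small. Sum over $m>u+j$ and $j\ge0$. Except with probability $Ce^{-u}$, every path satisfies
$$t_jN_j\le C2^{-j(b-2)}|\gamma|+t_j(u+j)\qquad(j\ge0). \tag{25}$$
Since
$$\sum_e|e|^2\le\ell_1|\gamma|+4\sum_{j\ge0,\ t_j\le R}t_j^2N_j,$$
this proves (5). If $\ell_1=R$, then (5) is immediate.

**Short links.** The limit of $\chi$ at infinity is $1/(2-b)>1$ for $b<2$, and is infinite for $b>2$. So we can fix $\eta,\delta_0\in(0,\frac12)$ with $(1-2\eta)\chi(1/\delta_0)\ge1$. Let $\delta\le\delta_0$ be a constant chosen later. We claim that, except with probability $Ce^{-u}$, every path satisfies
$$N_j\le2^{|j|/2}\Big(\frac{\delta|\gamma|}{\ell_1}+\frac{w}{\eta\delta w_*}\Big)+u+|j|\qquad(j\le0). \tag{26}$$

Suppose (26) fails with $N_j=m$, and put $y=2^{|j|/2}/\delta$. Then
$$m>u+|j|,\qquad|\gamma|\le m\ell_1/\delta,\qquad w\le\eta mw_*/y.$$
Since $w\ge m$, we have $y\le w_*$. The set $I$ of gaps with more than $w_*/y$ nodes has size at most $\eta m$.

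There are at most $2^m$ choices of $I$. For the gaps in $I$, use (24) with $\sigma=\ell_1/\delta$, together with (3). For the other gaps, use the BK inequality and Lemma VI.3. By (23), the probability of this failure is at most the $m$th power of
$$C\delta^{-d}\,\nu(t_j)\,\ell_1^d\,\exp\{-(1-\eta)(f(w_*)-f(w_*/y))\}.$$
Here $\nu(t_j)\ell_1^d=2^{|j|(\beta-d)}M(\ell_1)$. By (20) and (23), the last display is at most
$$y^{C_3}\exp\{s_*-(1-\eta)s_*\chi(y)\}\le y^{C_3}e^{-\eta s_*\chi(y)},$$
where $C_3$ depends on neither $M_0$ nor $\delta$.

This is at most $1/e$ once $M_0$ is large, uniformly in $\delta$. For $q>1$, use $\chi(y)\ge\kappa\log y$. For $q<1$, use $\chi(y)\ge1$ and the bound $\log y\le C\log s_*$, which follows from (21). Summing $e^{-m}$ over $m>u+|j|$ and $j\le0$ proves (26).

**Summing over scales.** We have $|\gamma|\le2\sum_{j:t_j\le R}t_jN_j$. If $\ell_1<R$, choose a constant $J$ so large that, by (25), the terms with $j>J$ contribute at most $|\gamma|/4+CRU$. If $\ell_1=R$, take $J=0$.

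For $0<j\le J$ use $N_j\le N_0$. By (26), the terms with $j\le J$ contribute at most
$$C2^J\big(\delta|\gamma|+\ell_1w/(\delta w_*)+\ell_1u\big).$$
Finally choose $\delta$ so that $C2^J\delta\le1/4$. Rearranging gives (4). ∎

## VII. Conclusion

When detection decays faster than $z^{-d}$, hop counts still measure distance, but their unit is no longer the radio range. For $\beta\ne2d$ it has order $\ell/H$, and the network can estimate it from hop counts alone. With this calibration, MDS-MAP and HOP-TERRAIN have vanishing error whenever the longest link is shorter than a fixed power of $1/\omega$. For $2d<\beta\le3d$ and a non-binding range, that one link determines their maximal error up to logarithmic factors. The true order of the error for $\beta>3d$ remains open.

## References

[1] A. Karbasi and S. Oh, "Robust localization from incomplete local information," arXiv:1110.3018.

[2] Y. Shang, W. Ruml, Y. Zhang and M. Fromherz, "Localization from mere connectivity," *MobiHoc*, 2003.

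[3] C. Savarese, K. Langendoen and J. Rabaey, "Robust positioning algorithms for distributed ad-hoc wireless sensor networks," *USENIX Annual Technical Conference*, 2002.

[4] D. Niculescu and B. Nath, "DV based positioning in ad hoc networks," *Telecommunication Systems* 22, 2003.

[5] J. Díaz, D. Mitsche, G. Perarnau and X. Pérez-Giménez, "On the relation between graph distance and Euclidean distance in random geometric graphs," arXiv:1404.4757.

[6] E. Arias-Castro, A. Channarond, B. Pelletier and N. Verzelen, "On the estimation of latent distances using graph distances," arXiv:1804.10611.

[7] V. Dani, J. Díaz, T. Hayes and C. Moore, "Reconstruction of random geometric graphs: breaking the $\Omega(r)$ distortion barrier," arXiv:2107.14323.

[8] K. Dubin, C. Gorski and M. Michelen, "The geometry of the giant component of random geometric graphs," arXiv:2606.01627.

[9] Z. Qiu, S. Balogh, X. Liu, P. Van Mieghem and M. Kitsak, "Geometric organization and inference of shortest path nodes in soft random geometric graphs," arXiv:2602.04507.

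[10] M. Biskup, "On the scaling of the chemical distance in long-range percolation models," arXiv:math/0304418.

[11] M. Biskup and J. Lin, "Sharp asymptotic for the chemical distance in long-range percolation," arXiv:1705.10380.

[12] M. Biskup and A. Krieger, "Arithmetic oscillations of the chemical distance in long-range percolation on $\mathbb Z^d$," arXiv:2112.12365.

[13] J. Bäumler, "Distances in $1/|x-y|^{2d}$ percolation models for all dimensions," arXiv:2208.04800.

[14] N. Berger, "A lower bound for the chemical distance in sparse long-range percolation models," arXiv:math/0409021.

[15] J. Bäumler, "Continuity of the critical value and a shape theorem for long-range percolation," arXiv:2312.04099.

[16] P. Trapman, "The growth of the infinite long-range percolation cluster," *Ann. Probab.* 38, 2010.

[17] H. Kesten, "On the speed of convergence in first-passage percolation," *Ann. Appl. Probab.* 3, 1993.

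[18] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS* 81, 1995.

[19] C. D. Howard and C. M. Newman, "Geodesics and spanning trees for Euclidean first-passage percolation," *Ann. Probab.* 29, 2001.

[20] J. T. Cox, A. Gandolfi, P. Griffin and H. Kesten, "Greedy lattice animals I: upper bounds," *Ann. Appl. Probab.* 3, 1993.

[21] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Appl. Probab.* 22, 1985.

[22] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT* 13, 1973.

## Appendix

**The BK inequality [21].** Suppose links are present independently, and $A_1,\dots,A_m$ are increasing events, each witnessed by finite sets of links. The probability that they have pairwise disjoint witnesses is at most $\prod_i\mathbb P(A_i)$.

**Talagrand's inequality [18].** Let $A$ and $A'$ be events in a finite product of probability spaces, and let $\sigma,t>0$. Suppose that each $\xi\in A$ has weights $c_S\ge0$ with $\sum_Sc_S^2\le\sigma^2$, such that
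$$\sum_{S:\xi_S\ne\xi'_S}c_S\ge t\sigma\qquad\text{for every }\xi'\in A'.$$
Then $\mathbb P(A)\,\mathbb P(A')\le e^{-t^2/4}$.

**Wedin's bound [22].** For matrices $A$ and $B$ of the same size,
$$\|A^+-B^+\|_2\le3\max\{\|A^+\|_2^2,\|B^+\|_2^2\}\,\|A-B\|_2.$$
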